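\documentclass[aps,prx,amsmath,amssymb,onecolumn,notitlepage]{revtex4-2}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newenvironment{proof}[1][Proof.]
  {\par\noindent\textit{#1}\ }{\hfill$\square$\par\medskip}

\newcommand{\E}{\mathbb E}
\newcommand{\loc}{{\rm loc}}
\newcommand{\row}{{\rm row}}
\newcommand{\Lip}{M_{\rm Lip}}

\begin{document}

\title{A Short Proof of the Locality Theorem for Renormalization Group Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generative model that reads only small patches is cheap to run, but it may
miss the long-range structure of its target. Masuki and Ashida showed that this
need not happen along a renormalization group (RG) flow. Under their locality
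assumptions, velocity fields of range $O(\Lambda^{-1}[\ln L+\ln(1/\varepsilon)])$
at RG scale $\Lambda$ reproduce a distribution on $L^d$ sites to
$2$-Wasserstein accuracy $\varepsilon$. Their proof treats local data first and
reaches data with a latent variable by a second, longer argument. We give one
short proof for both classes. The squared error at a single site is a
covariance, which the Cauchy--Schwarz inequality bounds in terms of the two
quantities assumed to decay and two explicit fourth moments. No cutoff on large
values, comparison of $L_q$ norms over the lattice, or wavenumber integral for
the velocity is needed. The argument also lowers the volume factor in the
velocity bound for latent-variable data from $L^{2d/3}$ to $L^{d/2}$.
\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

\subsection{Background}

Flow matching (FM) turns noise into data by integrating a learned velocity
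field \cite{lipman,albergo,liu}. For data on a large lattice, one would like to
compute the velocity at each site from a neighborhood of that site. Whether this
is possible depends on the probability path. For diffusion models, locality of
the denoiser has been derived from the graphical structure of the data
\cite{gottwald} and from the decay of conditional mutual information (CMI)
between spatial regions \cite{hu,liu2026}. It can also fail at intermediate
noise levels \cite{hu}.

The renormalization group (RG) suggests a path that erases one length scale at a
time \cite{polchinski,cotler,masuki2025}. Masuki and Ashida \cite{MA} used this
path to define renormalization group flow matching (RGFM) and proved a locality
theorem for it. The theorem covers data with a local action, and data whose
action becomes local once a latent variable is fixed. Their proof is the only
one we know of. It bounds the velocity error for local data through estimates in
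wavenumber space, and applies that result at each value of the latent variable.
The remaining cost of inferring the latent variable is handled by cutting off
large values, applying Pinsker's inequality, optimizing the cutoff, and
estimating $L_q$ norms of the velocity.

Our proof draws on estimation theory. For a bounded random variable, the change
in its conditional expectation caused by extra data is controlled by a CMI
\cite{tao,wu}. For unbounded variables, a familiar device is to factor a
difference of densities as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$, which brings in
the Hellinger distance \cite{stuart}. A related recent result of Liu
\textit{et al.}\ \cite{liu2026} bounds the fourth power of the local score error
under white noise by the CMI between spatial regions. That CMI is not assumed to
be small in Ref.~\cite{MA}, so we need an inequality involving the latent
variable instead.

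\subsection{Summary of the main results}

We prove both main theorems of Ref.~\cite{MA}, the velocity bound
(Theorem~IV.15 there) and the flow bound (Theorem~IV.16 there), from the
assumptions of that paper.

\medskip
\noindent\textit{Locality theorem (informal).---}
{\it For local or conditionally local data, restricting the RGFM velocity to
buffers of width $l_B$ causes a root-mean-square error
$O(e^{-c'\Lambda l_B}L^{d/2}\ln L)$ with $c'>0$. Hence buffers of width}
\begin{align}
  l_{B,t}=O\left(\Lambda(t)^{-1}[\ln L+\ln(1/\varepsilon)]\right)
\end{align}
{\it suffice for the local flow to reach its target within $2$-Wasserstein
distance $\varepsilon$.}
\medskip

For conditionally local data, Ref.~\cite{MA} obtains the factor $L^{d/2}$ under
translation invariance and $L^{2d/3}$ in general.

The idea is to work at one site and to leave the latent variable random
throughout. The exact velocity, the local velocity, and the rescaled interaction
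force are then conditional expectations of one random variable, which is linear
in the data and the noise. One fourth moment controls all three. The squared
error equals the covariance of the error with the force. This covariance would
vanish if the force ignored the exterior of the patch and the exterior carried
no further information on the latent variable. The two locality assumptions say
that each of these is nearly true, and Proposition~\ref{prop:cov} makes the
conclusion quantitative.

Section~\ref{sec:rgfm} fixes the notation. Section~\ref{sec:loc} contains the
assumptions and the proof, and Sec.~\ref{sec:disc} compares it with the original.
The Appendices concern two conventions: the discretization of the Laplacian and
the endpoints of the path.

\section{\label{sec:rgfm}Renormalization group flow matching}

Fields are real functions on $\Omega_L=\{0,\dots,L-1\}^d$ with $L\geq2$. For a
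field with finitely many components, one includes the component in the site
index, which changes only constants. We write $|\cdot|$ for the Euclidean norm,
$\partial_x=\partial/\partial\phi_x$, and $\|X\|_r=(\E|X|^r)^{1/r}$ for a random
scalar or vector $X$.

Let $H=-\nabla^2+m^2$, where the mass $m>0$ is independent of $L$, as it is in
the estimates of Ref.~\cite{MA}. We use only that $H$ is a symmetric matrix with
\begin{align}
  H\geq m^2,\qquad \|H\|_\row\leq h,\qquad
  \|e^{-sH}\|_\row\leq h\,e^{-sm^2}\quad(s>0).\label{eq:H}
\end{align}
Here $\|S\|_\row=\max_x\sum_y|S_{xy}|$, and $h$ is independent of $L$. For the
nearest-neighbor Laplacian with periodic or reflecting boundaries,
$e^{s\nabla^2}$ is a stochastic matrix, so $h=4d+m^2$ works.
Appendix~\ref{app:lap} checks Eq.~\eqref{eq:H} when $-\nabla^2$ is instead
defined to have the eigenvalues $k^2$.

The RG scale at time $t\in[0,1]$ is $\Lambda=\Lambda(t)=\Lambda_{\rm UV}e^{-t/\tau}$,
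with $\Lambda_{\rm UV}=\pi$ and $\tau^{-1}$ a constant multiple of $\ln L$. Draw
a data sample $\psi\sim p_{\rm data}$ together with its latent variable $Z$.
\emph{For local data, take $Z$ to be constant.} With $\xi\sim\mathcal N(0,I)$
independent of $(\psi,Z)$, the RGFM path $p_t$ is the law of
\begin{align}
  \phi_t=K^{1/2}\psi+\Sigma^{1/2}\xi,\qquad
  K=e^{-H/\Lambda^2},\qquad \Sigma=H^{-1}(1-K).\label{eq:path}
\end{align}
It interpolates between the data and $p_{\rm GS}=\mathcal N(0,H^{-1})$. All these
matrices commute. From $dK/dt=-2HK/(\tau\Lambda^2)$ and $K=1-H\Sigma$, the
conditional velocity $u_t=d\phi_t/dt$ satisfies
\begin{align}
  \tau\Lambda^2u_t=K\Sigma^{-1/2}\xi-HK^{1/2}\psi=\Sigma^{-1/2}\xi-H\phi_t.
  \label{eq:u}
\end{align}
The RGFM velocity field is $v_t(\phi)=\E[u_t\,|\,\phi_t=\phi]$.

This field generates the path: there is a random solution $X_t$ of
$dX_t/dt=v_t(X_t)$ with $X_t\sim p_t$ for all $t$. That property is part of the
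setting of Ref.~\cite{MA}. It also follows from the superposition principle
\cite[Theorem~8.2.1]{ags}, which provides such a solution whenever a weakly
continuous path of probability measures solves the continuity equation with
$\int_0^1\E_{p_t}|v_t|^2dt<\infty$. Indeed,
$\frac{d}{dt}\E f(\phi_t)=\E[\nabla f(\phi_t)\cdot v_t(\phi_t)]$ for test
functions $f$, and $\|v_t(\phi_t)\|_2\leq\|u_t\|_2$ is bounded on $[0,1]$ when
$\|\psi\|_2<\infty$.

Given $Z=z$, the field $\phi_t$ has the smooth positive density
$p_t(\phi|z)=\E[\mathcal N(\phi;K^{1/2}\psi,\Sigma)\,|\,Z=z]$. Its interaction
$V_{\Lambda,z}$ is defined by
$p_t(\phi|z)\propto\exp[-\frac12\phi\cdot H\phi-V_{\Lambda,z}(\phi)]$.
Differentiating the Gaussian kernel gives Tweedie's formula \cite{efron},
$\nabla_\phi\ln p_t(\phi|z)=-\E[\Sigma^{-1/2}\xi\,|\,\phi_t=\phi,Z=z]$. By the
last expression in Eq.~\eqref{eq:u}, this reads
\begin{align}
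  \frac{\partial_xV_{\Lambda,z}(\phi)}{\tau\Lambda^2}
  =\E[u_{t,x}\,|\,\phi_t=\phi,Z=z].\label{eq:force}
\end{align}

\section{\label{sec:loc}Local approximability of the RGFM flow}

We first recall the assumptions and the local approximation. We then bound the
velocity error at a fixed time, and finally integrate it along the flow. When
$t$ is fixed, we write $\phi$ for $\phi_t$.

\subsection{Assumptions on the data and the RG flow}

A local-region decomposition $\Omega_L=A\sqcup B\sqcup C$ consists of a patch
$A$, the buffer $B$ of width $l_B$ around it, and the exterior $C$. In
particular, $|x-y|\geq l_B$ for $x\in A$ and $y\in C$. The restriction of $\phi$
to $A\cup B$ is denoted by $\phi_{AB}$.

The following are the moment condition in Assumption~IV.1, Assumption~IV.3 with
the remark after it, and Assumption~IV.4 of Ref.~\cite{MA}. The positive
constants $M$, $\gamma$, and $c$ do not depend on $L$, $\Lambda$, $z$, or the
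decomposition. By taking the larger $\gamma$ and the smaller $c$, we use the
same pair in both decay conditions.

\begin{assumption}\label{as:mom}
Fourth moment of the data.---
For every site $x$, $\|\psi_x\|_4\leq M$.
\end{assumption}

\begin{assumption}\label{as:hess}
Locality of the running interaction.---
Let $T^\lambda\phi$ equal $\phi$ on $A\cup B$ and
$\lambda\phi+(1-\lambda)\E[\phi|Z=z]$ on $C$. For all $z$, $x\in A$, $y\in C$,
and $\lambda\in[0,1]$,
\begin{align}
  \left\|(\partial_x\partial_yV_{\Lambda,z})(T^\lambda\phi)\right\|_{L_4(p_t(\cdot|z))}
  \leq\gamma e^{-c\Lambda|x-y|}
  \left\|\partial_xV_{\Lambda,z}(\phi)\right\|_{L_2(p_t(\cdot|z))}.\label{eq:hess}
\end{align}
\end{assumption}

\begin{assumption}\label{as:cmi}
Local predictability of the latent variable.---
The CMI satisfies
\begin{align}
  I_\Lambda(Z\!:\!C|AB)
  =\E\ln\frac{p_t(\phi_C|\phi_{AB},Z)}{p_t(\phi_C|\phi_{AB})}
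  \leq\gamma e^{-c\Lambda l_B}.\label{eq:cmi}
\end{align}
\end{assumption}

For local data the CMI is zero, so Assumption~\ref{as:cmi} holds automatically.
From now on we need not distinguish the two classes.

\subsection{Local approximation of the velocity field}

\begin{definition}\label{def:loc}
Local velocity field and its error.---
Partition $\Omega_L$ into patches, each with a buffer of width $l_B$. For $x$ in
the patch $A$ with buffer $B$, set
$v_{\loc,t,x}(\phi)=\E[v_{t,x}(\phi)\,|\,\phi_{AB}]$. The local approximation
error is
\begin{align}
  \Delta_{\Omega_L}(p_t,v_t;l_B)=\|v_t(\phi)-v_{\loc,t}(\phi)\|_2 .
\end{align}
\end{definition}

The last hypothesis is Assumption~IV.5 of Ref.~\cite{MA}. As there, it enters
only in the bound on the flow.

\begin{assumption}\label{as:lip}
Regularity of the local field.---
There is a constant $\Lip$, independent of $L$, $t$, and $l_B$, such that
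$|v_{\loc,t}(\phi)-v_{\loc,t}(\phi')|\leq\Lip|\phi-\phi'|$ for all $\phi,\phi'$.
\end{assumption}

\subsection{Local approximability of the velocity field}

\begin{theorem}\label{thm:vel}
Bound on the velocity error for both classes of data.---
Under Assumptions~\ref{as:mom}--\ref{as:cmi}, there is a constant $\Gamma$,
depending only on $d$, $m$, $h$, $M$, $\gamma$, and $c$, such that for all $t$
and $l_B$,
\begin{align}
  \Delta_{\Omega_L}(p_t,v_t;l_B)\leq\Gamma\,\tau^{-1}L^{d/2}\,e^{-c\Lambda l_B/4}.
  \label{eq:vel}
\end{align}
Since $\tau^{-1}=O(\ln L)$, a width $l_B=O(\Lambda^{-1}\ln(L^{d/2}/\varepsilon))$
makes the error at most $\varepsilon$.
\end{theorem}

The proof uses two propositions. The first uses nothing about the RG.

\begin{proposition}\label{prop:cov}
Cost of discarding the exterior.---
Let $F=F(\phi,Z)$ have a finite fourth moment, and let $\tilde F$ be any
function of $(\phi_{AB},Z)$. With $I=I_\Lambda(Z\!:\!C|AB)$,
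\begin{align}
  \big\|\E[F|\phi]-\E[F|\phi_{AB}]\big\|_2^2
  \leq\|F\|_4\,\|F-\tilde F\|_2+4\|F\|_4^2\sqrt I.\label{eq:cov}
\end{align}
\end{proposition}

\begin{proof}
Put $D=\E[F|\phi]-\E[F|\phi_{AB}]$ and $G=\E[F|\phi_{AB},Z]$. Both are
orthogonal projections of $F$ in $L_2$: $D$ onto the functions of $\phi$ with
mean zero given $\phi_{AB}$, and $G$ onto the functions of $(\phi_{AB},Z)$.
Hence $\|D\|_2\leq\|F\|_4$, $\|F-G\|_2\leq\|F-\tilde F\|_2$, and
\begin{align}
  \|D\|_2^2=\E[DF]=\E[D(F-G)]+\E[DG]\leq\|F\|_4\,\|F-\tilde F\|_2+\E[DG].
\end{align}

To bound $\E[DG]$, compare two densities with respect to $d\phi\,p(dz)$, where
$p(dz)$ is the law of $Z$:
\begin{align}
  P=p_t(\phi_{AB}|z)\,p_t(\phi_C|\phi_{AB},z),\qquad
  Q=p_t(\phi_{AB}|z)\,p_t(\phi_C|\phi_{AB}).
\end{align}
The first is the true joint density. Integrating over $\phi_C$ first shows that
$\int DG\,Q=0$. The two densities give the same law to $\phi$ and the same law to
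$(\phi_{AB},Z)$. Under either of them, the $L_2$ norm of $DG$ is therefore at
most $\|D\|_4\|G\|_4\leq2\|F\|_4^2$. By the Cauchy--Schwarz inequality,
\begin{align}
  \E[DG]=\int DG\,(\sqrt P+\sqrt Q)(\sqrt P-\sqrt Q)
  \leq4\|F\|_4^2\left(\int(\sqrt P-\sqrt Q)^2\right)^{1/2}.
\end{align}
Finally, $1-a\leq-\ln a$ gives
$\int(\sqrt P-\sqrt Q)^2=2\int P\,(1-\sqrt{Q/P})\leq\int P\ln(P/Q)=I$.
\end{proof}

\begin{proposition}\label{prop:mom}
Fourth moments at one site.---
Under Assumption~\ref{as:mom}, for every $x$ and $t$,
\begin{align}
  \|\phi_{t,x}\|_4\leq\mu:=hM+\frac2m,\qquad
  \|u_{t,x}\|_4\leq w:=\frac{h^2M+2\Lambda}{\tau\Lambda^2}\,e^{-m^2/(2\Lambda^2)}.
\end{align}
\end{proposition}

\begin{proof}
Let $S$ be a symmetric matrix. The triangle inequality gives
$\|(S\psi)_x\|_4\leq M\|S\|_\row$. If $S^2\leq\sigma^2$, then $(S\xi)_x$ is a
centered Gaussian of variance at most $\sigma^2$, so
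$\|(S\xi)_x\|_4\leq3^{1/4}\sigma\leq2\sigma$. Apply these facts to
Eq.~\eqref{eq:path} and to the middle expression in Eq.~\eqref{eq:u}. For the
data terms, Eq.~\eqref{eq:H} gives $\|K^{1/2}\|_\row\leq he^{-m^2/(2\Lambda^2)}$
and $\|HK^{1/2}\|_\row\leq h^2e^{-m^2/(2\Lambda^2)}$. For the noise terms,
$\Sigma\leq m^{-2}$, and $e^a-1\geq a$ gives
$K^2\Sigma^{-1}=KH(e^{H/\Lambda^2}-1)^{-1}\leq\Lambda^2e^{-m^2/\Lambda^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vel}.]
Fix a patch $A$ and a site $x\in A$, and take
\begin{align}
  F(\phi,Z)=\frac{\partial_xV_{\Lambda,Z}(\phi)}{\tau\Lambda^2},\qquad
  \tilde F=F(T^0\phi,Z).
\end{align}
The variable $\tilde F$ depends only on $(\phi_{AB},Z)$. By
Eq.~\eqref{eq:force}, $F=\E[u_{t,x}|\phi,Z]$, and therefore
\begin{align}
  \E[F|\phi]=v_{t,x}(\phi),\qquad \E[F|\phi_{AB}]=v_{\loc,t,x}(\phi),\qquad
  \|F\|_4\leq w.
\end{align}

In Eq.~\eqref{eq:hess}, bound the $L_2$ norm by the $L_4$ norm, take fourth
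powers, and average over $z$. The result is
$\|(\partial_yF)(T^\lambda\phi,Z)\|_4\leq\gamma we^{-c\Lambda|x-y|}$ for
$y\in C$. Also $\|\phi_y-\E[\phi_y|Z]\|_4\leq2\mu$. Integrating along $\lambda$,
as in Ref.~\cite{MA}, and using $\|fg\|_2\leq\|f\|_4\|g\|_4$, we find
\begin{align}
  \|F-\tilde F\|_2
  =\bigg\|\sum_{y\in C}\int_0^1 d\lambda\,
   \big(\phi_y-\E[\phi_y|Z]\big)\,(\partial_yF)(T^\lambda\phi,Z)\bigg\|_2
  \leq2\mu\gamma w\sum_{y\in C}e^{-c\Lambda|x-y|}.\label{eq:ftc}
\end{align}
For $y\in C$ we have $|x-y|\geq\frac12l_B+\frac1{2d}\sum_{j=1}^d|x_j-y_j|$.
Since $\sum_{n\in\mathbb Z}e^{-a|n|}\leq1+2/a$, the last sum in
Eq.~\eqref{eq:ftc} is at most $[1+4d/(c\Lambda)]^d\,e^{-c\Lambda l_B/2}$.
Proposition~\ref{prop:cov} and Assumption~\ref{as:cmi} now give
\begin{align}
  \|v_{t,x}(\phi)-v_{\loc,t,x}(\phi)\|_2^2
  \leq w^2\left[2\mu\gamma\left(1+\frac{4d}{c\Lambda}\right)^d+4\sqrt\gamma\right]
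  e^{-c\Lambda l_B/2}
  \leq\frac{\Gamma^2}{\tau^2}\,e^{-c\Lambda l_B/2},\label{eq:site}
\end{align}
where, writing $s=1/\Lambda$, we set
\begin{align}
  \Gamma^2=\sup_{s>0}\,(h^2Ms^2+2s)^2
  \left[2\mu\gamma(1+4ds/c)^d+4\sqrt\gamma\right]e^{-m^2s^2}.\label{eq:Gamma}
\end{align}
This is the supremum of a polynomial times a Gaussian, so it is finite. Summing
Eq.~\eqref{eq:site} over the $L^d$ sites proves Eq.~\eqref{eq:vel}.
\end{proof}

\noindent\textit{Remark.}
Theorem~IV.15 of Ref.~\cite{MA} asks only for some positive decay rate. Its
proof gives the rate $c/6$ for conditionally local data and any rate below $c$
for local data. The latter can be read off here too. For constant $Z$, the error
at $x$ is at most $\|F-\tilde F\|_2$, and the sum in Eq.~\eqref{eq:ftc} is at
most $[1+2d/(\theta c\Lambda)]^de^{-(1-\theta)c\Lambda l_B}$ for any
$0<\theta<1$.

\subsection{Local approximability of the probability flow}

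Let $Y_t$ solve $dY_t/dt=v_{\loc,t}(Y_t)$ backward from $Y_1\sim p_{\rm GS}$,
with buffer width $l_{B,t}$ at time $t$. We call the law of $Y_0$ the locally
generated distribution $p_{\rm data}^\loc$.

\begin{theorem}\label{thm:flow}
Locality theorem.---
Suppose that Assumptions~\ref{as:mom}--\ref{as:lip} hold, and let
$\varepsilon>0$. Take $l_{B,t}$ to be the least nonnegative integer with
\begin{align}
  l_{B,t}\geq\frac{4}{c\Lambda(t)}\ln\frac{e^{\Lip}\,\Gamma L^{d/2}}{\tau\varepsilon},
  \label{eq:width}
\end{align}
so that $l_{B,t}=O(\Lambda(t)^{-1}\ln(L^{d/2}/\varepsilon))$. Then
\begin{align}
  W_2(p_0,p_{\rm data}^\loc)\leq\varepsilon+e^{\Lip}\,W_2(p_1,p_{\rm GS}).
  \label{eq:flow}
\end{align}
In particular, with the identifications $p_0=p_{\rm data}$ and $p_1=p_{\rm GS}$
made in Theorem~IV.16 of Ref.~\cite{MA}, we have
$W_2(p_{\rm data},p_{\rm data}^\loc)\leq\varepsilon$.
\end{theorem}

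\begin{proof}
This is the usual Gr\"onwall comparison \cite{albergo,benton,MA}. Let $X_t\sim p_t$
be the exact trajectory from Sec.~\ref{sec:rgfm}, and couple $Y_1$ to it so that
$\|X_1-Y_1\|_2=W_2(p_1,p_{\rm GS})$. Subtracting the two equations of motion and
using Assumption~\ref{as:lip} gives
\begin{align}
  |X_t-Y_t|\leq R+\Lip\int_t^1ds\,|X_s-Y_s|,\qquad
  R=|X_1-Y_1|+\int_0^1ds\,|v_s(X_s)-v_{\loc,s}(X_s)|.
\end{align}
Gr\"onwall's inequality yields $|X_0-Y_0|\leq e^{\Lip}R$. Since $X_s\sim p_s$,
taking $L_2$ norms gives
\begin{align}
  W_2(p_0,p_{\rm data}^\loc)\leq\|X_0-Y_0\|_2
  \leq e^{\Lip}\left[W_2(p_1,p_{\rm GS})
  +\int_0^1ds\,\Delta_{\Omega_L}(p_s,v_s;l_{B,s})\right].
\end{align}
By Theorem~\ref{thm:vel} and Eq.~\eqref{eq:width}, the integrand is at most
$e^{-\Lip}\varepsilon$.
\end{proof}

\noindent\textit{Remark.}
The two identifications are idealizations, which become exact as
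$\Lambda(0)\to\infty$ and $\Lambda(1)\to0$. Equation~\eqref{eq:flow} holds
without them, and Appendix~\ref{app:end} bounds the errors that they neglect.

\section{\label{sec:disc}Discussion}

We have derived the locality theorem from one covariance inequality and one
moment bound. These take the place of the chain of statements IV.3--IV.14 in
Ref.~\cite{MA} and the five proofs deferred from it to the appendix of that
paper. Besides the expression of the force as a conditional expectation, we have
kept two steps of the original: the integration along $T^\lambda$, for which
Assumption~\ref{as:hess} is designed, and the final Gr\"onwall estimate.

The savings have three sources. Writing the squared error as a covariance lets
us compare two joint laws once, so we never compare posterior laws of $Z$ or cut
off large values. Bounding $u_t$ at a single site removes the wavenumber
integrals and the passage between $L_q$ and $L_2$ norms over the lattice, which
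produced the exponent $2d/3$. Averaging over $Z$ at the outset makes a separate
theorem for local data unnecessary. It also means that fourth moments are needed
only for $p_{\rm data}$, and not uniformly for the conditional laws
$p_{\rm data}(\cdot|z)$.

The explicit constant shows how little the mass matters. For $m\leq1$,
Eq.~\eqref{eq:Gamma} gives $\Gamma^2=O(m^{-d-5})$, and $\Gamma$ enters
Eq.~\eqref{eq:width} through a logarithm. The widths therefore remain
$O(\Lambda^{-1}[\ln L+\ln(1/\varepsilon)])$ when $m$ is an inverse power of $L$,
provided that the constants in the assumptions stay uniform. This includes the
scaling $m\propto1/L$ of the image experiments in Ref.~\cite{MA}.

As in Ref.~\cite{MA}, Assumptions~\ref{as:hess}--\ref{as:lip} are hypotheses on
the whole RG flow. Deriving them from conditions on the data alone is a separate
problem that we have not addressed.

\appendix

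\section{\label{app:lap}The Laplacian with eigenvalues \texorpdfstring{$k^2$}{k2}}

Here we verify Eq.~\eqref{eq:H} when $H$ multiplies the Fourier or cosine mode
of wavenumber $k\in[-\pi,\pi]^d$ by $k^2+m^2$. Clearly $H\geq m^2$.

Take $d=1$ first, and let $f(k)=\sum_nf_ne^{ikn}$ be an even function on
$[-\pi,\pi]$. Multiplication of the modes by $f$ acts as
$\phi_x\mapsto\sum_nf_n\phi_{x+n}$, with $\phi$ extended to $\mathbb Z$
periodically or by reflection. Its row norm is thus at most $\sum_n|f_n|$. For
$f=k^2$ we have $f_0=\pi^2/3$ and $|f_n|=2/n^2$ for $n\neq0$, so this sum is
$\pi^2$. For $f=e^{-sk^2}$ we have $|f_0|\leq1$, and we follow the standard proof
of Carlson's inequality \cite{carlson}. The periodic extension of $f$ is
continuous and piecewise smooth, and $\sum_{n\neq0}(a+n^2/a)^{-1}\leq\pi$ for all
$a>0$. With $a=\sqrt s$, the Cauchy--Schwarz inequality and Parseval's identity
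give
\begin{align}
  \Big(\sum_{n\neq0}|f_n|\Big)^2
  \leq\pi\sum_n\Big(a+\frac{n^2}{a}\Big)|f_n|^2
  \leq\frac12\int_{\mathbb R}dk\,\Big(a+\frac{4s^2k^2}{a}\Big)e^{-2sk^2}
  =\sqrt{\frac\pi2}.
\end{align}
Hence $\sum_n|f_n|\leq3$. In $d$ dimensions, $H-m^2$ is a sum of $d$
one-dimensional operators and $e^{-s(H-m^2)}$ is a product of $d$ of them.
Equation~\eqref{eq:H} follows with $h=\max\{d\pi^2+m^2,3^d\}$.

\section{\label{app:end}Errors at the endpoints of the path}

Write $\Lambda_0=\Lambda(0)$ and $\Lambda_1=\Lambda(1)$. At $t=0$, couple
$\phi_0$ with $\psi$. Since $0\leq1-K^{1/2}\leq h/(2\Lambda^2)$ and
$\Sigma\leq\Lambda^{-2}$,
\begin{align}
  W_2(p_{\rm data},p_0)\leq\|\psi-\phi_0\|_2
  \leq L^{d/2}\left(\frac{hM}{2\Lambda_0^2}+\frac1{\Lambda_0}\right).
\end{align}
At $t=1$, take $\chi\sim p_{\rm GS}$ independent of $\xi$. The field
$K^{1/2}\chi+\Sigma^{1/2}\xi$ again has law $p_{\rm GS}$, so
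\begin{align}
  W_2(p_1,p_{\rm GS})\leq\|K^{1/2}(\psi-\chi)\|_2
  \leq L^{d/2}\left(M+\frac1m\right)e^{-m^2/(2\Lambda_1^2)}.
\end{align}

The proofs of Eqs.~\eqref{eq:vel} and \eqref{eq:flow} apply to any
$\Lambda_{\rm UV}$ and $\tau$, and $\Gamma$ depends on neither. For
$\varepsilon\leq1$, we may thus choose $\Lambda_0=1/\Lambda_1$ to be a large
constant multiple of $L^{d/2}/\varepsilon$, with $\tau^{-1}=2\ln\Lambda_0$. If
the assumptions hold over this range of scales, the triangle inequality gives
$W_2(p_{\rm data},p_{\rm data}^\loc)\leq2\varepsilon$ with no identification of
endpoints. Up to rounding to an integer, the widths in Eq.~\eqref{eq:width} are
still $O(\Lambda(t)^{-1}\ln(L^{d/2}/\varepsilon))$.

\end{document}
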